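# Consensus thresholds of continuous-time multi-agent systems with multiplicative noises and unbounded noise delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order agents on a strongly connected digraph with independent linear multiplicative measurement noises. The control gain and the time-delay in the measurement term are constant, and the noise-free network is assumed to reach consensus. The time-delay $\tau_2(t)$ in the noise term is deterministic and common to all links, and $t-\tau_2(t)$ increases smoothly to infinity with limiting slope $q$. For $0<q<1$, we find the exact almost sure polynomial rate of the disagreement in terms of the moment exponents of a Gaussian cascade. This gives conditions for almost sure weak and strong consensus that are necessary and sufficient, except at the critical noise levels. For small $q$, the disagreement can vanish in mean square while almost every path is unbounded. For $q$ near $1$, almost sure strong consensus can hold while the mean square diverges. For $q<0.482$, the threshold of almost sure strong consensus is explicit and lies strictly below that of almost sure weak consensus. We also treat $q=1$ and, for eventually monotone slopes, $q=0$.

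## 1 Introduction

Agents that seek agreement usually act on information that is both late and inaccurate. A basic task of consensus theory is to decide how much of each defect a protocol can tolerate. With noise, the answer may depend on whether convergence is required in mean square or almost surely. It may also depend on whether the agents only have to approach each other (weak consensus) or must also settle at a limit (strong consensus).

For noise-free undirected networks, Olfati-Saber and Murray (2004) found the exact delay margin. For delay-free networks with noise intensities proportional to the relative states, consensus conditions were given by Ni and Li (2013) and Li, Wu and Zhang (2014).

Zong, Li and Zhang (2016) combined the two effects. They separated the delay $\tau_1$ in the measurement term from the delay $\tau_2$ in the noise term, and found a contrast between two kinds of noise. With additive noises, the different notions of consensus have different conditions. With multiplicative noises, one gain condition ensures all of them, whatever the constant $\tau_2$. Their convergence rate, however, tends to zero as $\tau_2\to\infty$. Moreover, a noise whose intensity was fixed long ago acts for a long time like an additive one. This leads to the question studied here: how fast may the noise delay grow before it affects consensus, and what are the true conditions when it does?

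Second moments can be handled by a loop gain, as for bounded delays (Appleby, Mao and Riedle, 2009; Filo and Bamieh, 2018; see also Appleby and Tai, 2026). Sample paths are harder. For two agents, $\tau_1=0$ and $\tau_2(t)=(1-q)t$, the disagreement solves the stochastic pantograph equation
$$dx(t)=-a\,x(t)\,dt+\sigma x(qt)\,dw(t),\tag{1}$$
whose loop gain is $\rho=\sigma^2/(2a)$. Exact rates for the deterministic pantograph equation go back to Kato and McLeod (1971), and additive perturbations are treated by Appleby and Lawless (2024). For multiplicative noise, Appleby and Buckwar (2016) and Song, Lu and Liu (2015) derived almost sure upper bounds from moment bounds. This costs a factor $1/q$: for (1), second moments give almost sure decay when $\rho<q$, whereas mean square decay needs only $\rho<1$. To our knowledge, the exact almost sure rate and threshold were unknown even for (1).

We determine them for every strongly connected network, under Assumptions 2.1–2.3 below. Let $\rho$ be the loop gain and $q=\lim_{t\to\infty}(1-\dot\tau_2(t))$.

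1) **Linearly growing delays, $0<q<1$.** There are thresholds $\rho_s\le\rho_w$, given by variational formulas. For initial data that are nowhere in agreement, the vector $Y$ of relative states satisfies
$$\limsup_{t\to\infty}\frac{\log\|Y(t)\|}{\log t}=\frac{\log(\rho/\rho_w)}{2\log(1/q)}\quad\text{a.s.}$$
Each kind of consensus holds when $\rho$ is below the following value and fails when $\rho$ is above it.

| | weak | strong |
|---|---|---|
| mean square | $1$ | $q$ |
| almost sure | $\rho_w$ | $\rho_s$ |

2) **The order of the thresholds changes with $q$.**

- If $q<0.482$, then $\rho_s=q<\rho_w$ for every network.
- As $q\to0$, $\rho_w$ has order $1/\log(1/q)$. For (1), $\rho_w\sim1/(2\log(1/q))$.
- If $q$ is close enough to $1$, depending on the network, then $\rho_s=\rho_w>1$.

3) **The extreme slopes.** If $q=1$, then $\rho<1$ gives all four kinds of consensus. If $q=0$ and the slope is eventually monotone, almost sure consensus fails at every positive noise level.

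The variational formulas have the form of the speed and the free energy of a branching random walk (Kingman, 1975; Biggins, 1976; Derrida and Spohn, 1988). That theory does not apply directly. Here the state of a branch is a function, neighbouring branches share noise, and contributions of opposite sign can cancel. The main step, Lemma 3.2, shows that every local input produces large values at the best exponential rate that any input can achieve.

Section 2 describes the model. Section 3 treats $0<q<1$, and Section 4 treats $q=1$ and $q=0$. Section 5 gives examples and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbf e_i$ is the $i$th unit vector, and $\mathbf 1$ is the vector of ones. The letters $C,c$ denote positive constants that may change from line to line. For a standard normal variable $\xi$, put $\mu_p=\mathbb E|\xi|^p$. Powers of a map denote its iterates. The *cell* $j\in\mathbb Z$ is the interval $[j,j+1]$. For a locally square integrable function $\phi$ and $p,B>0$, put
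$$[\phi]_j=\|\phi\|_{L^2[j,j+1]},\qquad \|\phi\|_p^p=\sum_j[\phi]_j^p,\qquad \mathcal N_B(\phi)=\#\{j:[\phi]_j\ge B\}.$$

## 2 Problem formulation

Consider $N\ge2$ agents on a digraph $\mathcal G$ without loops, with adjacency elements $a_{ij}\in\{0,1\}$ and Laplacian $\mathcal L$. Write $\Delta_{ji}=x_j-x_i$ and $g(t)=t-\tau_2(t)$. The closed-loop system is
$$dx_i(t)=k\sum_{j=1}^Na_{ij}\big[\Delta_{ji}(t-\tau_1)\,dt+\sigma_{ji}\Delta_{ji}(g(t))\,dw_{ji}(t)\big].\tag{2}$$
We take scalar states. For vector states with gain $kI$, each coordinate solves (2). The following assumptions hold throughout.

**Assumption 2.1.** The $w_{ji}$ are independent Brownian motions, with filtration $\{\mathcal F_t\}$, and $\sigma_{ji}>0$.

**Assumption 2.2.** $\mathcal G$ is strongly connected, $k>0$ and $\tau_1\ge0$. For each nonzero eigenvalue $\lambda$ of $\mathcal L$, all roots of $z+k\lambda e^{-z\tau_1}=0$ have negative real parts.

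**Assumption 2.3.** The function $g\in C^1[0,\infty)$ is deterministic, $g(t)<t$ for $t>0$, $\dot g>0$, $g(t)\to\infty$, and $\dot g(t)\to q\in[0,1]$.

The root condition says that the noise-free network reaches consensus. The initial data are deterministic continuous functions on $[-\tau,0]$, where $\tau=\max\{\tau_1,\tau_2(0)\}$. They are *non-degenerate* if there is no time in $[-\tau,0]$ at which all agents agree. The solution is unique and has moments of all orders on bounded intervals (Mao, 2007).

**Definition 2.1.** The agents reach mean square (almost sure) *weak consensus* if, for all initial data, all differences $x_i(t)-x_j(t)$ tend to zero in mean square (almost surely). The consensus is *strong* if the $x_i(t)$ also converge, in the same sense, to a common finite random limit.

We index the $m$ links $(j,i)$ with $a_{ij}=1$ by $\alpha,\beta$. Let $Y=Dx\in\mathbb R^m$ collect the relative states $\Delta_{ji}$ on the links. Since $\ker D=\operatorname{span}\{\mathbf 1\}$, there is a matrix $F$ with $FD=-kD\mathcal L$.

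Let $\Gamma$ solve $\dot\Gamma(t)=-k\mathcal L\Gamma(t-\tau_1)$, with $\Gamma(0)=I$ and $\Gamma=0$ on $(-\infty,0)$. Let $H(t)$ be the $m\times m$ matrix whose column $\beta=(j,i)$ is $H_\beta(t)=k\sigma_{ji}D\Gamma(t)\mathbf e_i$. Then
$$dY(t)=FY(t-\tau_1)\,dt+\sum_\beta H_\beta(0)Y_\beta(g(t))\,dw_\beta(t).\tag{3}$$
With $Y^0$ the noise-free solution, variation of constants gives
$$Y(t)=Y^0(t)+\sum_\beta\int_0^tH_\beta(t-s)Y_\beta(g(s))\,dw_\beta(s).\tag{4}$$
Hence $y_\alpha(t)=\mathbb EY_\alpha(t)^2$ satisfies
$$y_\alpha(t)=Y^0_\alpha(t)^2+\sum_\beta\int_0^tH_{\alpha\beta}(s)^2\,y_\beta(g(t-s))\,ds.\tag{5}$$
The *loop gain* $\rho$ is the spectral radius of the matrix $M$ with entries $M_{\alpha\beta}=\int_0^\infty H_{\alpha\beta}(s)^2ds$.

**Remark 2.1.** Let $\mathcal G$ be undirected. If $\tau_1=0$ and $\sigma_{ji}=\sigma$, all column sums of $M$ are equal, and
$$\rho=k\sigma^2(N-1)/N.$$
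For $\tau_1\ge0$, the squared resolvent of the mode $\lambda$ has integral $(1+\sin k\lambda\tau_1)/(2k\lambda\cos k\lambda\tau_1)$ (Küchler and Mensch, 1992). Let $\lambda_N$ be the largest eigenvalue and $\bar\sigma=\max\sigma_{ji}$. Bounding the column sums gives
$$\rho\le k\bar\sigma^2\,\frac{N-1}{N}\cdot\frac{1+\sin k\lambda_N\tau_1}{\cos k\lambda_N\tau_1}.$$
Since $\cos s/(1+\sin s)\ge1-s$ on $[0,\pi/2]$, the condition $k(\lambda_N\tau_1+\frac{N-1}N\bar\sigma^2)<1$ of Zong et al. (2016) implies $\rho<1$.

We need three auxiliary lemmas.

**Lemma 2.1.** *The kernel has the following properties.*

- **(K1)** *$H$ vanishes on $(-\infty,0)$ and is Lipschitz on $[0,\infty)$. For some $\kappa>0$ and almost all $t\ge0$, $\|H(t)\|+\|\dot H(t)\|+\|Y^0(t)\|\le Ce^{-4\kappa t}$.*
- **(K2)** *$H_{\alpha\alpha}(0)\ne0$ for all $\alpha$. For any $\beta,\alpha$ there are links $\beta=\alpha_0,\dots,\alpha_m=\alpha$ with $H_{\alpha_l\alpha_{l-1}}(0)\ne0$ for all $l$. In particular, $M$ is irreducible.*
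- **(K3)** *No column of $H$ vanishes on a subinterval of $[0,\infty)$.*

**Proof.** The matrix $D$ removes the consensus mode and $\dot H(t)=FH(t-\tau_1)$. So (K1) follows from the root condition (Hale and Verduyn Lunel, 1993).

For $\beta=(j,i)$, we have $H_{\alpha\beta}(0)\ne0$ whenever $i$ is an endpoint of $\alpha$. Strong connectivity then gives (K2).

If $\tau_1=0$, then $\Gamma(t)$ is invertible and fixes $\mathbf 1$, which gives (K3). Let $\tau_1>0$, and suppose that $D\Gamma(t)\mathbf e_i=0$ on an interval. Differentiating gives $D\mathcal L\Gamma(t-\tau_1)\mathbf e_i=0$ there. Since zero is a simple eigenvalue of $\mathcal L$, this implies $D\Gamma(t-\tau_1)\mathbf e_i=0$. Repeating the argument, we reach $[0,\tau_1]$, where $\Gamma=I$. This is a contradiction. $\Box$

**Lemma 2.2.**

1. *Weak consensus means that $Y(t)\to0$ for all initial data. Given weak consensus, strong consensus holds if and only if $\int_0^\infty\|Y(g(s))\|^2ds$ is always finite, in mean or almost surely respectively.*
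2. *For non-degenerate initial data, $[Y]_j>0$ a.s. for every $j\ge0$, and $y_\alpha(t)>0$ for all $\alpha$ and all large $t$.*
3. *For $p>0$ and $j\ge0$,*
$$\mathbb E\sup_{[j,j+1]}\|Y\|^p\le C_p\,\mathbb E\Big(\int_j^{j+1}\big(\|Y(s)\|^2+\|Y(s-\tau_1)\|^2+\|Y(g(s))\|^2\big)ds\Big)^{p/2}.$$

**Proof.** 1. Let $\pi>0$ be the probability vector with $\pi^T\mathcal L=0$. Each $x_i-\pi^Tx$ is a linear function of $Y$. The process $\pi^Tx$ is a continuous martingale whose quadratic variation is comparable to $\int_0^t\|Y(g(s))\|^2ds$. It converges exactly on the event that this stays bounded, up to a null set. It converges in mean square exactly when the expectation stays bounded (Revuz and Yor, 1999).

2. If $Y$ vanishes on an interval $I\subset[0,\infty)$, its quadratic variation is constant there. By (3), $Y$ then vanishes on $g(I)$. The iterates $g^n(I)$ either meet $[-\tau,0]$ or converge to $0$. Both cases contradict non-degeneracy.

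By (5), $y_\alpha(t)>0$ whenever $t>0$, $H_{\alpha\beta}(0)\ne0$ and $y_\beta(g(t))>0$. The same iteration shows that the vector $y(t)$ never vanishes. By (K2), all its entries are positive for large $t$.

3. The supremum is at most $[Y]_j$ plus the oscillation of $Y$ on the cell. Bound the oscillation by (3) and the Burkholder–Davis–Gundy (BDG) inequality. $\Box$

**Lemma 2.3.** *Let $G$ be a centred Gaussian vector in a separable Hilbert space, with total variance $s^2=\mathbb E\|G\|^2>0$. For every vector $z$ and all $p,\varepsilon>0$,*
$$\mathbb E\|G\|^p\le C_ps^p,\qquad \mathbb P(\|z+G\|\le\varepsilon s)\le2\varepsilon,\qquad \mathbb E\|z+G\|^{-1/2}\le Cs^{-1/2}.$$

**Proof.** Write $\|G\|^2=\sum s_i^2\xi_i^2$ with independent standard normal $\xi_i$. The first bound follows from Minkowski's or Jensen's inequality. Also,
$$\mathbb Ee^{-\lambda\|z+G\|^2}\le\prod_i(1+2\lambda s_i^2)^{-1/2}\le(2\lambda s^2)^{-1/2}.$$
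Markov's inequality with $\lambda=1/(2\varepsilon^2s^2)$ gives the second bound. Integrating it gives the third. $\Box$

## 3 Networks with linearly growing noise delays

In this section $0<q<1$ unless stated otherwise, and $h=\log(1/q)$.

The values of $Y$ on one cell set the noise intensity on about $1/q$ later cells. These set it on about $1/q^2$ still later cells, and so on. We first study this mechanism with a fresh noise for each generation.

Let $w^1,w^2,\dots$ be independent two-sided $m$-dimensional Brownian motions. Take an increasing $C^1$ bijection $\gamma$ of $\mathbb R$, a *range* $R\in[1,\infty]$, and a deterministic input $\phi$. The *cascade* is defined by
$$X_0=\phi,\qquad X_l(t)=\sum_\beta\int_{t-R}^tH_\beta(t-s)X_{l-1,\beta}(\gamma(s))\,dw^l_\beta(s).\tag{6}$$
It is *$\eta$-regular* if $|\dot\gamma-q|\le\eta$ and $R\ge1/\eta$. It is *ideal* if $\gamma(s)=qs$ and $R=\infty$; we then write $X_n=\Phi_n\phi$. For $p>0$, define
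$$Z_n(p)=\sup_{\|\phi\|_p\le1}\mathbb E\|\Phi_n\phi\|_p^p,\qquad \Psi(p)=\inf_{n\ge1}\frac1n\log Z_n(p).$$

We will use the elementary inequalities
$$\|\phi+\psi\|_p^p\le2^p(\|\phi\|_p^p+\|\psi\|_p^p),\qquad \mathcal N_B(\phi+\psi)\ge\mathcal N_{2B}(\phi)-B^{-p}\|\psi\|_p^p.\tag{7}$$
If $\theta$ is a bijection of $\mathbb R$ with $1/2\le\dot\theta\le2$, the image or preimage of a cell overlaps at most three cells. Therefore
$$C_p^{-1}\|\phi\|_p\le\|\phi\circ\theta\|_p\le C_p\|\phi\|_p,\qquad \mathcal N_{B/3}(\phi)\ge\tfrac13\mathcal N_B(\phi\circ\theta).\tag{8}$$

**Lemma 3.1.** *Let $0<q\le1$.*

1. *$\Psi(p)=\lim_n n^{-1}\log Z_n(p)$ is finite, $\inf_p\Psi(p)/p>-\infty$, and $\Psi(2)=\log(\rho/q)$. If $p<2<p'$ and $\lambda p+(1-\lambda)p'=2$, then*
$$\Psi(2)\le\lambda\Psi(p)+(1-\lambda)\Psi(p').\tag{9}$$
2. *Fix $p$, $n$ and $\varepsilon>0$, and let $\eta$ be small enough. For every $\eta$-regular cascade, the map $\theta(t)=\gamma^{-n}(q^nt)$ has derivative in $[1/2,2]$, and there is a coupling with the ideal cascade such that*
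$$\mathbb E\|X_n\circ\theta-\Phi_n\phi\|_p^p\le\varepsilon\|\phi\|_p^p.$$
*In particular, for small $\eta$ we have $\mathbb E\|X_n\|_p^p\le C_pZ_n(p)\|\phi\|_p^p$, where $C_p$ does not depend on $n$.*

**Proof.** Say that a kernel $K(t,s)$ has *size* at most $\varepsilon$ if $[K(\cdot,s)]_j\le\varepsilon e^{-\kappa|j-s|}$ for all $j,s$. Put
$$T_K\phi(t)=\sum_\beta\int K_\beta(t,s)\phi_\beta(qs)\,dw_\beta(s).$$
By Lemma 2.3,
$$\mathbb E[T_K\phi]_j^p\le C\varepsilon^p\Big(\sum_{j'}e^{-2\kappa|j-j'|}[\phi(q\,\cdot)]_{j'}^2\Big)^{p/2}.$$
Sum over $j$, using Young's inequality if $p\ge2$ and subadditivity if $p<2$. This gives
$$\mathbb E\|T_K\phi\|_p^p\le C\varepsilon^p\|\phi\|_p^p.\tag{10}$$
By conditioning and telescoping, we obtain the following perturbation bound.

**(P)** Consider a product of $n$ independent steps $T_K$ with kernels of bounded size. If each kernel is changed by one of size at most $\varepsilon\le1$, the change $V$ of the output satisfies $\mathbb E\|V\|_p^p\le C^n\varepsilon^p\|\phi\|_p^p$.

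1. By (10), $Z_1(p)<\infty$. Conditioning gives $Z_{n+l}\le Z_nZ_l$, so the limit exists and equals the infimum.

Each ideal step multiplies the vector $(\int\mathbb EX_{n,\alpha}^2dt)_\alpha$ by $M/q$. Testing against a positive left eigenvector of $M$ shows that $\mathbb E\|\Phi_n\phi\|_2^2$ is comparable to $(\rho/q)^n\|\phi\|_2^2$. This gives $\Psi(2)$. Hölder's inequality, applied for one nonzero compactly supported input, gives (9).

By (9) with exponents $1$ and $p'$, the ratio $\Psi(p')/p'$ is bounded below for $p'>2$. For $p\le2$, note that given $X_{l-1}$, the function $X_l$ is Gaussian in $L^2(\mathbb R)$ with total variance at least $c\|X_{l-1}\|_2^2$. Lemma 2.3 gives $\mathbb E\|\Phi_n\phi\|_2^{-1/2}\le C^n\|\phi\|_2^{-1/2}$. Since $\|\cdot\|_p\ge\|\cdot\|_2$, Jensen's inequality yields $\Psi(p)\ge-2p\log C$.

2. Put $\theta_l(t)=\gamma^{-l}(q^lt)$, so that $\gamma(\theta_l(s))=\theta_{l-1}(qs)$. Make this deterministic time change in (6). Then $X_l\circ\theta_l=T_{K_l}(X_{l-1}\circ\theta_{l-1})$, with new independent Brownian motions and
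$$K_l(t,s)=(H1_{[0,R]})\big(\theta_l(t)-\theta_l(s)\big)\,\dot\theta_l(s)^{1/2}.$$
As $\eta\to0$, we have $\dot\theta_l\to1$ uniformly for $l\le n$. By (K1), the size of $K_l(t,s)-H(t-s)$ tends to zero, and (P) applies. For the last assertion, take $\varepsilon=Z_n(p)$ and use (7) and (8). $\Box$

The exponent $\Psi$ is defined by the most favourable input. For a lower bound we need an estimate that holds for every input.

Call $(a,b)\in\mathbb R^2$ *admissible* if there are integers $n,L\ge1$ and $\eta>0$ with the following property. For every $\eta$-regular cascade of finite range, every compactly supported input $\phi\in L^2$, and every $j_0$ with $[\phi]_{j_0}\ge1$,
$$\mathbb E\,\#\big\{\text{cells }j\subset\gamma^{-n}[j_0-L,j_0+L]:\ [X_n]_j\ge2e^{na}\big\}\ge20Le^{nb}.\tag{11}$$
Thus $a$ is a growth rate for the height of large values, and $b$ is a growth rate for their number.

**Lemma 3.2.** *For every $p>0$, $\ \sup\{pa+b:(a,b)\text{ admissible}\}\ge\Psi(p)$.*

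This lemma is proved in the Appendix.

We now connect cascades with the network. Choose $t_0=1<t_1<t_2=g^{-1}(1)$, and put $t_{i+2}=g^{-1}(t_i)$ and $I_i=[t_i,t_{i+1}]$. Then $g(I_{i+2})=I_i$. Both $t_i$ and the length of $I_i$ equal $e^{hi/2+o(i)}$.

**Lemma 3.3.** *Fix $n$, $p$ and $\eta$. For all large $i$ there is a process $\widetilde Y$ on $I_{i+2n}$ such that*
$$\mathbb E\|(Y-\widetilde Y)1_{I_{i+2n}}\|_p^p\le e^{-ci^2}.\tag{12}$$
*Given $\mathcal F_{t_{i+1}}$, it has the law of $X_n$ restricted to $I_{i+2n}$, for an $\eta$-regular cascade with range $i^2$, input $Y1_{I_{i-1}\cup I_i}$, and $\gamma=g$ on $[t_{i+1},\infty)$.*

**Proof.** Let $R=i^2$ and $Y^{(0)}=Y$. For $1\le l\le n$ and $t\in[t_{i+2l}-(n-l)R,\ t_{i+2l+1}]$, set
$$Y^{(l)}(t)=\sum_\beta\int_{t-R}^tH_\beta(t-s)Y^{(l-1)}_\beta(g(s))\,dw_\beta(s),$$
and put $\widetilde Y=Y^{(n)}$. This is well defined for large $i$, because then $\dot g\le1$.

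Step $l$ uses only the increments of $w$ on $[t_{i+2l}-nR,\ t_{i+2l+1}]$. For large $i$ these intervals are disjoint and lie after $t_{i+1}$. The first step uses $Y$ only on $I_{i-1}\cup I_i$. Extending $g$ affinely to the left of $t_{i+1}$, we get the stated conditional law.

For $p\ge2$, equation (4) and the BDG and Minkowski inequalities give
$$\|Y(t)\|_{L^p(\mathbb P)}\le C+C\sup_{s\le g(t)}\|Y(s)\|_{L^p(\mathbb P)}.$$
So this norm is at most $C^i$ for $t\le t_{i+2n+1}$. The same inequalities and induction on $l$ give $\|Y(t)-Y^{(l)}(t)\|_{L^p(\mathbb P)}\le C^ie^{-\kappa R}$. There are only $e^{O(i)}$ cells, so (12) follows. For $p<2$, apply Jensen's inequality on each cell. $\Box$

### 3.1 Mean square consensus

**Lemma 3.4.** *Let $q\in[0,1]$ and $d\in\mathbb R$.*

1. *If $\rho<1$, then $\mathbb E\|Y(t)\|^2\to0$.*
2. *If $q>0$ and $\rho q^d<1$, then $\mathbb E\|Y(t)\|^2=O(t^d)$.*
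3. *Let $q<1$ and let the initial data be non-degenerate. If $\rho\ge1$, then $\liminf_{t\to\infty}\mathbb E\|Y(t)\|^2>0$. If $q>0$ and $\rho q^d>1$, then $\mathbb E\|Y(t)\|^2\ge ct^d$ for large $t$.*

**Proof.** Let $Mu=\rho u$ with $u>0$. Let $\overline y$ and $\underline y$ be the maximum and minimum of $y_\alpha/u_\alpha$ over $\alpha$. By (5), $\overline y(t)\le C+\rho\sup_{s\le g(t)}\overline y(s)$. Hence $\overline y$ is bounded if $\rho<1$, and polynomially bounded if $q<1$.

In either case, split the integral in (5) at $s=\sqrt t$. With $J_t=[g(t-\sqrt t),g(t)]$, we get
$$\overline y(t)\le\rho\sup_{J_t}\overline y+Ce^{-\kappa\sqrt t},\qquad \underline y(t)\ge\rho\big(1-Ce^{-\kappa\sqrt t}\big)\inf_{J_t}\underline y.$$
Taking upper limits in the first inequality proves assertion 1.

All points of $J_t$ equal $(q+o(1))t$. If $\rho q^d<1$, the first inequality prevents $\overline y$ from reaching $Kt^d$, $K\ge1$, for the first time at a large $t$. Taking $K$ large proves assertion 2.

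By Lemma 2.2, $\underline y$ is eventually positive. The second inequality prevents a first late contact from above with $ct^d$ if $\rho q^d>1$, and with $c(1+1/t)$ if $\rho\ge1$. Taking $c$ small proves assertion 3. $\Box$

**Theorem 3.5.** *Suppose that Assumptions 2.1–2.3 hold with $0<q<1$. For non-degenerate initial data,*
$$\mathbb E\|Y(t)\|^2=t^{(\log\rho)/h+o(1)}.$$
*Mean square weak consensus holds if and only if $\rho<1$. Mean square strong consensus holds if $\rho<q$ and fails if $\rho>q$.*

**Proof.** Apply Lemmas 3.4 and 2.2. The exponent is below $-1$ if $\rho<q$ and above $-1$ if $\rho>q$. $\Box$

### 3.2 Almost sure consensus

Define
$$\rho_w=\rho\,\sup_{p>0}e^{-2\Psi(p)/p},\qquad \rho_s=\rho\,\sup_{0<p\le2}e^{-2\Psi(p)/p}.\tag{13}$$
Multiplying all $\sigma_{ji}$ by $s$ multiplies $\rho$ by $s^2$ and adds $p\log s$ to $\Psi(p)$. Hence $\rho_w$ and $\rho_s$ do not depend on the overall noise level. They depend on $\tau_2$ only through $q$. If $\tau_1=0$, a rescaling of time shows that they do not depend on $k$ either, while $\rho$ is proportional to $k$.

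**Theorem 3.6.** *Suppose that Assumptions 2.1–2.3 hold with $0<q<1$. For all initial data,*
$$\limsup_{t\to\infty}\frac{\log\|Y(t)\|}{\log t}\le\inf_{p>0}\frac{\Psi(p)}{ph}=\frac{\log(\rho/\rho_w)}{2h}\quad a.s.,\tag{14}$$
*with equality for non-degenerate initial data. Moreover:*

1. *If $\rho<\rho_w$, almost sure weak consensus holds. If $\rho>\rho_w$, then $Y$ is a.s. unbounded for all non-degenerate initial data.*
2. *If $\rho<\rho_s$, almost sure strong consensus holds. If $\rho>\rho_s$, then $x(t)$ a.s. fails to converge for all non-degenerate initial data.*

**Proof.** *Step 1: upper bounds.* Fix $p$ and put $S_i=\mathbb E\|Y1_{I_i}\|_p^p$. By Lemmas 3.1 and 3.3, for each $n$ and all large $i$,
$$S_{i+2n}\le C_pZ_n(p)(S_i+S_{i-1})+2^pe^{-ci^2},$$
where $C_p$ does not depend on $n$. Given $\Psi'>\Psi(p)$, choose $n$ with $C_pZ_n(p)(1+e^{-\Psi'/2})\le e^{n\Psi'}/2$. Induction gives $S_i=O(e^{i\Psi'/2})$.

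By Lemma 2.2, for large $i$,
$$\mathbb E\sup_{I_i}\|Y\|^p\le C(S_{i-3}+\dots+S_{i+1}).$$
Markov's inequality and the Borel–Cantelli lemma now give (14).

If $\rho<\rho_s$, then $\Psi(p)<0$ for some $p\le2$. For this $p$,
$$\mathbb E\Big(\int_1^\infty\|Y\|^2dt\Big)^{p/2}\le\sum_iS_i<\infty.$$
Since $\rho_s\le\rho_w$, Lemma 2.2 gives both sufficiency statements. From now on the initial data are non-degenerate.

*Step 2: a rough lower bound on every cell.* We use negative moments, as Mohammed and Scheutzow (1997) did for constant delays.

For a cell $j$, put $j'=\lfloor g(j)\rfloor-1$. There is $j_*$ such that every $j\ge j_*$ satisfies
$$0\le j'\le\tfrac{1+q}{2}\,j,\qquad g^{-1}[j',j'+1]\subset[j-3/q,\,j],\qquad g(j+1)\le j-3/q.$$
By (4), given $\mathcal F_{j-3/q}$, the restriction of $Y$ to the cell $j$ is Gaussian. Its total variance is at least
$$\sum_\beta\int_{j-3/q}^jY_\beta(g(s))^2\,[H_\beta(\cdot-s)]_j^2\,ds\ge c[Y]_{j'}^2,$$
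by (K3) and compactness. Lemma 2.3 gives
$$\mathbb E\big(([Y]_{j'}/[Y]_j)^{1/2}\mid\mathcal F_{j-3/q}\big)\le C.$$

After $O(\log j)$ steps $j\mapsto j'$, we reach a cell below $j_*$. Let $\zeta=\min_{0\le j<j_*}[Y]_j$, which is a.s. positive by Lemma 2.2. Successive conditioning gives $\mathbb E(\zeta/[Y]_j)^{1/2}\le j^C$. By the Borel–Cantelli lemma, there is a constant $C_0$ such that, a.s. for all large $l$,
$$I_{2l}\text{ contains at least }e^{hl/2}\text{ cells with }[Y]_j\ge e^{-C_0l}.\tag{15}$$

*Step 3: propagation of a large population.* Let $E(l,A,P)$ be the event that $I_{2l}$ contains at least $P$ cells with $[Y]_j\ge A$. Let $(a,b)$ be admissible, with parameters $n,L,\eta$, and fix $\delta>0$. We claim that
$$\mathbb P\big(E(l,A,P)\setminus E(l+n,e^{na}A,e^{nb}P)\big)=o(1/T)\quad\text{as }T\to\infty,\tag{16}$$
uniformly for $\delta T\le l\le T$, $A\ge e^{-T/\delta}$ and $P\ge e^{\delta T}$.

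Apply Lemma 3.3 with $i=2l$, and condition on $\mathcal F_{t_{2l+1}}$. On $E(l,A,P)$, there are $P'\ge P/2$ cells $j_0$ with $[Y]_{j_0}\ge A$ and $[j_0-L,j_0+L]\subset I_{2l}$. For each of them, let $N_{j_0}$ count the cells $j\subset g^{-n}[j_0-L,j_0+L]$ with $[\widetilde Y]_j\ge2e^{na}A$.

These counts are bounded by a constant. By (11) and linearity, their conditional means are at least $20Le^{nb}$. Two of them are conditionally independent if their indices differ by more than $2L+4nT^2$, since they then use disjoint noise increments. By Chebyshev's inequality,
$$\sum_{j_0}N_{j_0}\ge10Le^{nb}P'\ge5Le^{nb}P,$$
except with probability $O(T^2/P)$.

Each cell is counted at most $2L+1$ times. So at least $e^{nb}P$ distinct cells of $I_{2l+2n}$ have $[\widetilde Y]_j\ge2e^{na}A$. By (12), the probability that $[Y-\widetilde Y]_j>e^{na}A$ on one of them is at most $e^{CT-cT^2}$. This proves (16).

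*Step 4: choice of the pairs.* Fix $r<\infty$ and $\chi<\inf_{0<p\le r}\Psi(p)/p$. Let $\mathcal S$ consist of the admissible pairs and the pair $(a_0,b_0)=(-C_0,h/2)$ from (15). We claim that the convex hull of $\mathcal S$ meets the open set
$$O=\{(a,b):b>0,\ a+b/r>\chi\}.$$

Otherwise, separation gives $s_1,s_2\ge0$, not both zero, with $s_1(a+b/r-\chi)+s_2b\le0$ on $\mathcal S$. Since $b_0>0$, we have $s_1>0$. Define $p\le r$ by $1/p=1/r+s_2/s_1$. Then $pa+b\le p\chi<\Psi(p)$ on $\mathcal S$, which contradicts Lemma 3.2.

Because $O$ is open, it contains a convex combination $(a,b)=\sum_{s=0}^d\lambda_s(a_s,b_s)$ with positive rational weights, in which the pairs with $s\ge1$ are admissible. Order those pairs so that $b_1\ge\dots\ge b_d$, and let $n_s$ be their numbers of steps.

*Step 5: conclusion.* Let $T\to\infty$ through integers for which $\lambda_0T$ and all $\lambda_sT/n_s$ are integers. Start from (15) at $l=\lambda_0T$. For $s=1,\dots,d$ in turn, apply (16) with the pair $(a_s,b_s)$ exactly $\lambda_sT/n_s$ times.

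Along this sequence $\log P$ is a concave function of $l$, so it is at least $T\min\{\lambda_0h/2,\,b\}$. Also $\log A\ge-CT$. Hence (16) applies at each of the at most $T$ stages, and
$$\mathbb P\big(E(T,e^{aT},e^{bT})\big)\to1.$$
Almost surely, this event occurs for infinitely many $T$. On it, the sum of $[Y]_j^r$ over the cells of $I_{2T}$ is at least $e^{r\chi T}$.

There are $e^{hT+o(T)}$ such cells. So the upper limit in (14) is at least $\chi/h-1/r$. We may take any $\chi<\inf_{p>0}\Psi(p)/p$ and let $r\to\infty$. This gives equality in (14) and proves assertion 1.

If $\rho>\rho_s$, we may take $r=2$ and $\chi>0$. Then $\int_0^\infty\|Y\|^2dt=\infty$ a.s., so the martingale $\pi^Tx$ a.s. does not converge. This proves assertion 2. $\Box$

**Remark 3.1.** If $\rho_s<\rho<\rho_w$, the agents approach each other at a polynomial rate. For non-degenerate initial data, their common position nevertheless oscillates between $-\infty$ and $+\infty$. Thus the result of Zong et al. (2016), that exponentially fast weak consensus implies strong consensus, has no counterpart here for arbitrary polynomial rates.

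### 3.3 Location of the thresholds

With $\gamma_{\mathrm E}$ denoting Euler's constant, put
$$\omega(q)=\sup_{p\ge2}(q/\mu_p)^{2/p},\qquad q_0=\exp(-\mathbb E\,\xi^2\log\xi^2)=2e^{\gamma_{\mathrm E}-2}=0.4820\ldots$$
Stirling's formula gives $\mu_p^{2/p}\ge p/e$ for $p\ge2$, and $\mu_p^{2/p}\sim p/e$ as $p\to\infty$. The function $e^{1-2h/p}/p$ is largest at $p=2h$. Hence
$$\omega(q)\le\frac1{2h},\qquad \omega(q)\sim\frac1{2h}\quad\text{as }q\to0.\tag{17}$$

**Theorem 3.7.** *Fix a network satisfying Assumptions 2.1 and 2.2, and let $0<q<1$.*

1. *$q\le\rho_s\le\rho_w<\infty$, and either $\rho_s=q$ or $\rho_s=\rho_w$.*
2. *$\rho_w\ge\omega(q)$. If $q<q_0$, then $\rho_s=q<\rho_w$.*
3. *As $q\to0$, $\ 1\le\liminf2h\rho_w\le\limsup2h\rho_w<\infty$. For two agents with $\tau_1=0$, $\ 2h\rho_w\to1$.*
4. *There are $q_1<1$ and $\rho_1>1$ such that $\rho_s=\rho_w\ge\rho_1$ for $q_1<q<1$.*

**Proof.** 1. The term $p=2$ in (13) equals $q$, and Lemma 3.1 gives finiteness. By (9), a term with $p<2$ and a term with $p>2$ cannot both exceed $q$. This gives the alternative.

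2. Let $p\ge2$. For the ideal cascade, put $N_{l,\alpha}=(\int\mathbb E|X_{l,\alpha}(t)|^pdt)^{2/p}$. Given $X_{l-1}$, the variable $X_{l,\alpha}(t)$ is centred normal with variance
$$\sum_\beta\int H_{\alpha\beta}(t-s)^2X_{l-1,\beta}(qs)^2ds.$$
Minkowski's inequality in $L^{p/2}(dt\times\mathbb P)$ gives $N_l\le(\mu_p/q)^{2/p}MN_{l-1}$ entrywise.

As in (10), $N_{1,\alpha}\le C\|\phi\|_p^2$. Also $\|X_n\|_p^p\le\int\|X_n(t)\|^pdt$. Hence
$$\Psi(p)\le h+\log\mu_p+\tfrac p2\log\rho,$$
which gives $\rho_w\ge\omega(q)$.

If $q<q_0$, differentiation at $p=2$ shows that $(q/\mu_p)^{2/p}>q$ for some $p>2$. By (9), no term with $p<2$ then exceeds $q$. So $\rho_s=q<\rho_w$.

3. The lower bound follows from assertion 2 and (17). For the upper bound, choose a link $\alpha$ and $T>0$ such that $H_{\alpha\alpha}$ has no zero on $[0,T]$. Changing the sign of $w_\alpha$ if necessary, assume that it is positive there.

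Let $qT\le1$. Let $\psi\ge0$ be the multiple of $H_{\alpha\alpha}1_{[qT,T]}$ with $L^2$ norm one, and put
$$\vartheta_q=\min_{0\le v\le qT}\Big(\int H_{\alpha\alpha}(s-v)\psi(s)\,ds\Big)^2.$$
Then $\vartheta_q\to\int_0^TH_{\alpha\alpha}^2ds>0$ as $q\to0$.

Take the input $\phi=\mathbf e_\alpha1_{[-1,1]}$ and a cell $j\subset[0,q^{-n}]$. Put $s_l=q^{n-l}(j+1)$ and $\xi_l=\int\psi(s_l-s)\,dw^l_\alpha(s)$. The $\xi_l$ are independent and standard normal. Moreover $\mathbb E(X_{n,\alpha}\mid\xi_1,\dots,\xi_n)=\xi_1\cdots\xi_nf_n$, where
$$f_0=1_{[-1,1]},\qquad f_l(t)=\int H_{\alpha\alpha}(t-s)\psi(s_l-s)f_{l-1}(qs)\,ds.$$
By induction, $f_l\ge\vartheta_q^{l/2}$ on $[s_l-qT,s_l]$. For $p\ge2$, Jensen's inequality gives
$$\mathbb E[X_n]_j^p\ge(qT)^{p/2}\mu_p^n\,\vartheta_q^{np/2}.$$
Summing over the $\lfloor q^{-n}\rfloor$ cells yields $\Psi(p)\ge h+\log\mu_p+\frac p2\log\vartheta_q$. For $q<q_0$, only exponents $p>2$ matter in $\rho_w$. Therefore
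$$\rho_w\le\frac{\rho}{\vartheta_q}\,\omega(q),\tag{18}$$
and (17) gives the upper bound.

For two agents with $\tau_1=0$, the disagreement solves (1) with $g(t)$ in place of $qt$, $a=2k$ and $\sigma^2=k^2(\sigma_{12}^2+\sigma_{21}^2)$. This has the form (3)–(4) with $m=1$, $H(t)=\sigma e^{-at}$ and the same $\rho$. The proof of equality in (14) uses only this form and (K1)–(K3). So the scalar kernel has the same $\rho_w$. For it, $\int_0^TH^2ds\to\rho$ as $T\to\infty$, and (18) gives $2h\rho_w\to1$.

4. We adapt an argument for one-dimensional directed polymers (Comets, Shiga and Yoshida, 2003; Comets and Vargas, 2006). Scale the noise so that $\rho=1$, and consider the ideal cascade with $q=1$. We show that $Z_n(1)\to0$. By the triangle inequality, it is enough to consider inputs supported in $[0,1]$.

Let $v^TM=v^T$ with $v>0$. Put $W_n=\sum_\alpha v_\alpha\int X_{n,\alpha}^2dt$, and normalize the input so that $W_0=1$.

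The measure $v_\alpha\mathbb EX_{n,\alpha}(t)^2dt$ is the law at time $n$ of a Markov chain on pairs $(\alpha,t)$. The chain moves from $(\beta,t)$ to $(\alpha,t+s)$ with density $v_\alpha H_{\alpha\beta}(s)^2/v_\beta$. Its first coordinate is a finite irreducible chain. The increments of its second coordinate $\Sigma_n$ have exponential tails. Solving the Poisson equation of the finite chain, we write $\Sigma_n-n\bar s$ as a martingale plus a bounded term, for a constant $\bar s$. Burkholder's inequality gives $\mathbb E|\Sigma_n-n\bar s|^{2r}\le C_rn^r$ for every $r\ge1$.

Let $D_n=\{j:|j-n\bar s|\le n^{2/3}\}$. Taking $r$ large, we get
$$\sum_{j\notin D_n}\mathbb E[X_n]_j=O(n^{-2}).\tag{19}$$

Given $X_n$, the variable $W_{n+1}$ has the law of $\sum\lambda_i\xi_i^2$, where $\lambda_i\ge0$, $\sum\lambda_i=W_n$ and
$$\sum_i\lambda_i^2=\sum_{\beta,\beta'}\iint C_{\beta\beta'}(s-s')^2X_{n,\beta}(s)^2X_{n,\beta'}(s')^2\,ds\,ds'.$$
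Here $C_{\beta\beta'}(s-s')=\sum_\alpha v_\alpha\int H_{\alpha\beta}(t-s)H_{\alpha\beta'}(t-s')\,dt$. Each $C_{\beta\beta}$ is continuous and positive at $0$. Splitting each cell into a fixed number of short intervals gives $\sum\lambda_i^2\ge c\sum_j[X_n]_j^4$.

Let $Q=\sum\lambda_i\xi_i^2$ with $\sum\lambda_i=1$. The $L^4$ and $L^2$ norms of $Q-1$ are comparable. Since $Q-1=(\sqrt Q-1)(\sqrt Q+1)$, Hölder's inequality gives $\mathbb E(Q-1)^2\le C\,\mathbb E(\sqrt Q-1)^2$. This means that $\mathbb E\sqrt Q\le1-c\sum\lambda_i^2$.

If the cells of $D_n$ carry at least half of $W_n$, then $\sum_j[X_n]_j^4\ge cn^{-2/3}W_n^2$. Otherwise $\sqrt{W_n}\le C\sum_{j\notin D_n}[X_n]_j$. By (19),
$$\mathbb E\sqrt{W_{n+1}}\le(1-cn^{-2/3})\,\mathbb E\sqrt{W_n}+O(n^{-2}).$$
Iterating from $\lfloor n/2\rfloor$ to $n$ gives $\mathbb E\sqrt{W_n}=O(1/n)$. Hence, uniformly in the input,
$$\mathbb E\|X_n\|_1\le Cn^{1/3}\,\mathbb E\sqrt{W_n}+O(n^{-2})\to0.$$

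Fix $n$ with $C_1Z_n(1)\le1/2$, where $C_1$ is the constant in Lemma 3.1 for $p=1$. An ideal cascade with slope near $1$ is $\eta$-regular relative to slope $1$. For all such slopes, therefore, $\Psi(1)\le-(\log2)/n$, and so $\rho_s\ge4^{1/n}>1$. Assertion 1 gives $\rho_s=\rho_w$. $\Box$

**Remark 3.2.** The theorem identifies the role of the classical condition $\rho<q$. For $q<q_0$, it gives the exact threshold of almost sure strong consensus. For decay of the disagreement it is far from necessary. As $q\to0$, the factor $1/q$ can be replaced by $(2+o(1))\log(1/q)$, and this is sharp for (1). The constant $q_0$ comes from an entropy condition of the kind found by Kahane and Peyrière (1976) for scalar cascades.

## 4 Networks with sublinear and nearly maximal noise delays

For $q=1$, the finding of Zong et al. (2016) persists.

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold with $q=1$. If $\rho<1$, the agents reach mean square and almost sure strong consensus.*

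**Proof.** By Lemma 3.4, $\mathbb E\|Y(t)\|^2=O(t^{-2})$. By Lemma 2.2, $\sum_{j\ge0}\mathbb E\sup_{[j,j+1]}\|Y\|^2<\infty$, so $Y\to0$ a.s. Also $\mathbb E\int_0^\infty\|Y(g(s))\|^2ds<\infty$. Lemma 2.2 gives both conclusions. $\Box$

At the other extreme, no reduction of the noise level helps.

**Theorem 4.2.** *Suppose that Assumptions 2.1–2.3 hold with $q=0$, and that $\dot g$ is eventually nonincreasing. Mean square weak consensus holds if and only if $\rho<1$. For every $\rho>0$ and all non-degenerate initial data,*
$$\limsup_{t\to\infty}\|Y(t)\|=\infty\quad a.s.$$

**Proof.** The first assertion is contained in Lemma 3.4.

Take a large cell index $i$ and put $A=[Y]_i$, which is positive by Lemma 2.2. Let $\mathcal J$ be the set of cells meeting $g^{-1}[i,i+1]$. Put
$$\nu_j=\int_j^{j+1}\|(Y1_{[i,i+1]})(g(s))\|^2ds,\qquad A'=\max_{j\in\mathcal J}\max\{[Y]_j,[Y]_{j+1}\}.$$

Let $j\in\mathcal J$. Since $g(j+2)\le j$, the restriction of $Y$ to $[j,j+2]$ is Gaussian given $\mathcal F_j$. Split the cell into a fixed number of short intervals. One link $\beta$ and one such interval, starting at $s_0$, carry a fixed fraction of $\nu_j$. For $s$ in that interval,
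$$\int_j^{j+2}H_\beta(t-s)^TH_\beta(t-s_0)\,dt\ge c.$$
So the normal variable $\int_j^{j+2}Y(t)^TH_\beta(t-s_0)\,dt$ has conditional variance at least $c\nu_j$. It follows that, given $\mathcal F_j$,
$$\max\{[Y]_j,[Y]_{j+1}\}\text{ is stochastically larger than }c\sqrt{\nu_j}\,|\xi|.\tag{20}$$

Let $\varepsilon_i=\max_{j\in\mathcal J}\dot g(j)$, which tends to zero as $i\to\infty$. Monotonicity of $\dot g$ gives
$$A^2\le\sum_{j\in\mathcal J}\dot g(j)\nu_j,\qquad \sum_{j\in\mathcal J}\dot g(j)\le2.$$
Hence the sum of those $\nu_j$ that are at least $A^2/4$ is at least $A^2/(2\varepsilon_i)$. Either one of them is at least $A^2\varepsilon_i^{-1/2}$, or there are at least $\varepsilon_i^{-1/2}/2$ of them.

Apply (20) once in the first case. In the second case, apply it successively to the cells of the more frequent parity. Conditionally on $\mathcal F_{\min\mathcal J}$, the probability of $A'<4A$ then tends to zero uniformly as $i\to\infty$. The conditional probability of $A'<\varepsilon A$ is at most $C\varepsilon$ for every $\varepsilon>0$. Therefore, for all large $i$,
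$$\mathbb E\big((A/A')^{1/2}\mid\mathcal F_{\min\mathcal J}\big)\le3/4.$$

Repeat the construction from a cell at which $A'$ is attained. The next family of cells begins after time $\max\mathcal J+2$, so the estimate can be iterated. We obtain cell norms $A_0,A_1,\dots$ with $\mathbb E(A_0/A_l)^{1/2}\le(3/4)^l$. Thus $A_l\to\infty$ a.s. $\Box$

**Remark 4.1.** Theorem 4.2 covers, for example, $g(t)=(1+t)^b-1$ with $0<b<1$, and $g(t)=\log(1+t)$. For these delays, a multiplicative noise rules out almost sure consensus under a constant gain, as an additive noise does.

## 5 Examples

The numbers below follow from the theorems and do not rely on simulation. Let $\tau_1=0$ and $\tau_2(t)=0.9t$, so that $q=0.1$. Taking $p=6$ gives $\omega(0.1)\ge150^{-1/3}>0.188$.

**Two agents.** Let $k=1/2$ and $\sigma_{12}=\sigma_{21}=\sqrt2$. The disagreement solves
$$dx(t)=-x(t)\,dt+x(t/10)\,dw(t),\qquad \rho=1/2.$$
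Use (18) with $T=1.3$. Since $H$ is decreasing, $\vartheta_q/\rho\ge e^{-0.26}-e^{-2.6}>0.696$. Together with (17), this gives $0.188<\rho_w<0.312$. For $x(0)\ne0$, Theorems 3.5 and 3.6 yield
$$\mathbb Ex(t)^2=t^{-\log_{10}2+o(1)}\to0,\qquad 0.10<\limsup_{t\to\infty}\frac{\log|x(t)|}{\log t}<0.22\quad a.s.$$
The second moment tends to zero, yet almost every path is unbounded.

**Four agents.** Take any connected undirected graph on four agents, with $\sigma_{ji}=2$. Then $\rho=3k$.

- Strong consensus, in either sense, holds for $k<1/30$ and fails for $k>1/30$.
- Almost sure weak consensus holds at least for $k<0.062$.
- Mean square weak consensus holds exactly for $k<1/3$.

By comparison, for any constant $\tau_2$, every $0<k<1/3$ gives all four kinds of consensus (Zong et al., 2016).

## 6 Conclusion

Within the class of delays in Assumption 2.3, linear growth is the scale at which the loop gain condition stops guaranteeing almost sure consensus. At this scale, the almost sure rate and the thresholds of weak and strong consensus are determined by the moment exponents of a Gaussian cascade. Neither mean square nor almost sure weak consensus implies the other.

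We have not decided almost sure weak consensus at $\rho=\rho_w$, almost sure strong consensus at $\rho=\rho_s$, or mean square strong consensus at $\rho=q$. We also do not know whether the regimes $\rho_s=q$ and $\rho_s=\rho_w$ are separated by a single value of $q$. Nonlinear noise intensities, different slopes on different links, and digraphs that only contain a spanning tree are not covered.

## Appendix: Proof of Lemma 3.2

Fix $p$ and write $\Psi=\Psi(p)$ and $Z_n=Z_n(p)$. Fix $\delta>0$, let $n$ be large, and put $\varepsilon=e^{-\delta n}$. The constants $C,c$ do not depend on $n$.

*Step 1: approximation by impulses.* Let $\widehat H=H1_{[0,n^2]}$. For a link $\beta$ and $u\in\mathbb R$, apply steps $2,\dots,n+1$ of the ideal cascade, with $\widehat H$ in place of $H$, to the function $\widehat H_\beta(\cdot-u)$. Call the result $U_{\beta,u}$. It has the law of $U_{\beta,0}(\cdot-q^{-n}u)$ and is supported in
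$$S_u=q^{-n}[u,u+2n^3].$$

Let $u$ range over any grid of mesh $\varepsilon$, and put $\xi_{\beta,u}=\int_u^{u+\varepsilon}\phi_\beta(qs)\,dw^1_\beta(s)$. These variables are independent of the $U_{\beta,u}$. We claim that, uniformly in the grid,
$$\Phi_{n+1}\phi=\sum_{\beta,u}\xi_{\beta,u}U_{\beta,u}+V,\qquad \mathbb E\|V\|_p^p\le e^{n(\Psi-p\delta/3)}\|\phi\|_p^p.\tag{21}$$

In the first step of the cascade, replace $H(t-s)$ by $H(t-u)$ for $s\in[u,u+\varepsilon)$. By (K1), the change of kernel has size at most $C\sqrt\varepsilon$. By (10) and the definition of $Z_n$, the resulting change of the output has $p$th moment at most $C\varepsilon^{p/2}Z_n\|\phi\|_p^p$.

Next replace $H$ by $\widehat H$ in all steps. By (P), this costs at most $C^ne^{-p\kappa n^2}\|\phi\|_p^p$. Since $Z_n=e^{n\Psi+o(n)}$, (21) follows.

*Step 2: a single impulse attains the rate $\Psi$.* Put $z_n=\max_\beta\mathbb E\|U_{\beta,0}\|_p^p$. Each cell meets at most $Cn^3/\varepsilon$ of the supports in (21). Also
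$$\sum_{\beta,u}\mathbb E|\xi_{\beta,u}|^p\le C\varepsilon^{-1}\|\phi\|_p^p.$$
By independence, (7) and (8),
$$e^{(n+1)\Psi}\le Z_{n+1}\le Cn^{3p}e^{(p+1)\delta n}z_n+2^pe^{n(\Psi-p\delta/3)}.$$
The last term is negligible. Since $z_n$ does not depend on $\delta$ and $\delta$ is arbitrary, we obtain $z_n\ge e^{n\Psi-o(n)}$.

*Step 3: choice of a level.* Let the link $\alpha$ attain $z_n$, and put $\nu(B)=\mathbb E\,\mathcal N_B(U_{\alpha,0})$. Then
$$z_n=\int_0^\infty pB^{p-1}\nu(B)\,dB.$$
By (10) with exponents $p/2$ and $2p$, we have $\nu(B)\le C^n\min\{B^{-p/2},B^{-2p}\}$. So for a large constant $C'$, the range $|\log B|\le C'n$ carries at least half of the integral. Hence there is $B=B_n$ with
$$B^p\nu(B)\ge e^{n\Psi-o(n)}.\tag{22}$$

*Step 4: every input reaches the link $\alpha$.* Consider an $\eta$-regular cascade of finite range with $n'=m+n+1$ steps. Take $\eta$ so small that $q/2\le\dot\gamma\le1$. Let $[\phi]_{j_0}\ge1$. Some component $\phi_\beta$ has $L^2$ norm at least $m^{-1/2}$ on $J_0=[j_0,j_0+1]$.

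Take links $\beta=\alpha_0,\dots,\alpha_m=\alpha$ as in (K2), and put $J_l=\gamma^{-1}(J_{l-1})+[0,1]$. Given $X_{l-1}$, the restriction of $X_{l,\alpha_l}$ to $J_l$ is Gaussian with total variance at least
$$\Big(\int_0^1H_{\alpha_l\alpha_{l-1}}^2ds\Big)\,\|X_{l-1,\alpha_{l-1}}\|^2_{L^2(J_{l-1})}.$$
Applying Lemma 2.3 $m$ times shows that $\|X_{m,\alpha}\|_{L^2(J_m)}\ge c$ with probability at least $1/2$.

The length of $J_m$ is bounded. So on this event there is an interval $J=[qu,q(u+\varepsilon)]$, with $qu\in J_m$, such that
$$A:=\|X_{m,\alpha}\|_{L^2(J)}\ge c\sqrt\varepsilon.$$
Condition on $X_m$ and assume that this event occurs.

*Step 5: the rest of the input cannot cancel this piece.* Let $\psi=A^{-1}X_{m,\alpha}1_J\mathbf e_\alpha$, so that $\|\psi\|_2=1$ and $\|\psi\|_p\le C$. Let $X'$ and $X''$ be the outputs of the last $n+1$ steps for the inputs $\psi$ and $X_m-A\psi$. Then $X_{n'}=AX'+X''$.

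Reversing the sign of the increments of $w_\alpha^{m+1}$ on $\gamma^{-1}(J)$ changes $(X',X'')$ to $(-X',X'')$ and preserves the law. On any cell, at least one of $AX'+X''$ and $-AX'+X''$ has norm at least $A[X']_j$. Therefore, for every cell $j$ and every $B'>0$,
$$\mathbb P([X_{n'}]_j\ge AB')\ge\tfrac12\,\mathbb P([X']_j\ge B').\tag{23}$$

*Step 6: counting.* Put $\theta(t)=\gamma^{-(n+1)}(q^{n+1}t)$. Apply Lemma 3.1, and then (21) with a grid through $u$, to the input $\psi$. Only $\xi_{\alpha,u}$ is nonzero, and it is centred normal with variance $1/q\ge1$. If $\eta$ is small enough, depending on $n$ but not on $\psi$, we get
$$X'\circ\theta=\xi_{\alpha,u}U_{\alpha,u}+V',\qquad \mathbb E\|V'\|_p^p\le Ce^{n(\Psi-p\delta/3)}.$$
By (22), $B^{-p}\,\mathbb E\|V'\|_p^p=o(\nu(B))$.

Since $\mathbb P(|\xi_{\alpha,u}|\ge1)\ge0.3$, inequality (8) for translations gives
$$\mathbb E\,\mathcal N_{B/3}(\xi_{\alpha,u}U_{\alpha,u})\ge\nu(B)/10.$$
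Multiply the identity for $X'\circ\theta$ by $1_{S_u}$, and use (7) and then (8). For large $n$,
$$\mathbb E\,\mathcal N_{B/18}\big(X'1_{\theta(S_u)}\big)\ge\nu(B)/60.$$

Because $\dot\gamma\le1$, we have $\gamma^{n'}(\theta(S_u))\subset[j_0,\ j_0+m+1+2n^3]$. So with $L=3n^3$, every cell meeting $\theta(S_u)$ lies in $\gamma^{-n'}[j_0-L,j_0+L]$.

Now use (23) and remove the conditioning. The expected number of cells in $\gamma^{-n'}[j_0-L,j_0+L]$ with $[X_{n'}]_j\ge c\sqrt\varepsilon B$ is at least $\nu(B)/240$. Define $a$ and $b$ by
$$2e^{n'a}=c\sqrt\varepsilon B,\qquad 20Le^{n'b}=\nu(B)/240.$$
This pair is admissible. By (22),
$$n'(pa+b)\ge n\Psi-p\delta n/2-o(n).$$
Letting $n\to\infty$ and then $\delta\to0$ completes the proof. $\Box$
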